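# Nearness to Nullity $k$ in the Maximum Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The entrywise distance from a square rational matrix to the matrices of nullity at least $k$ is shown to be approximable in polynomial time within a factor $O(\sqrt k)$. If nullity $(1-\eta)k$ is accepted, a randomized algorithm achieves a factor depending only on $\eta$. Without this concession, no factor independent of $k$ is possible unless P=NP.

**Key words.** Norm, distance to singularity, nullity, low-rank approximation, Grothendieck's inequality, NP-hardness

## 1 Introduction

For a real $n\times n$ matrix $A$ and $1\le k\le n$, let
$$d_k(A)=\min\{\|A-A'\|_{1,\infty};\ \operatorname{rank}A'\le n-k\},$$
where $\|A\|_{1,\infty}=\max_{i,j}|a_{ij}|$. Rohn [15], building on [14], showed that computing $d_1$ is NP-hard even for inverses of MC-matrices. He explained this by Kahan's formula [9]
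$$d_1(A)=1/\|A^{-1}\|_{\infty,1},\qquad \|B\|_{\infty,1}=\max\{\|Bx\|_1;\ \|x\|_\infty=1\}.$$
By the same formula and the algorithm of Alon and Naor [2], $d_1$ can be approximated within a constant factor. However, $d_1$ only tells whether errors of a given size can make $A$ singular. We ask *how singular* they can make it. What replaces Kahan's formula for $k>1$, and does the constant factor survive?

The main result is Theorem 1, which compares $d_k(A)$ with the singular values of diagonal scalings of $A$. It gives the factor $O(\sqrt k)$ for every $n$ (Corollary 1), a constant factor if any fixed fraction of the nullity is given up (Corollary 2), and a two-sided substitute for Kahan's formula (Corollary 3). For large losses of nullity, the comparison is sharp up to a logarithm (Theorem 2). A constant factor with no loss would imply P=NP (Appendix 1). For small rank $r=n-k$, a randomized variant gives the factor $O(\sqrt{r\log n})$ with no increase of the rank (Appendix 2).

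Earlier guarantees for this problem, which is NP-hard also for $r=1$ [6], grow with $r$ or $n$. The truncated singular value decomposition has factor $n$. A submatrix of maximal volume gives $(r+1)^2$ [8], and a search through the column subsets gives $r+1$ [4]. Woodruff and Yasuda [20] obtain $O(\sqrt r)$ with rank $O(r\log n)$. Thus for $r=n/2$ these results give a factor of order $n$. We obtain $O(\sqrt n)$, and $O(1)$ if rank $0.51n$ is allowed.

Throughout, $C$ denotes positive absolute constants, not always the same. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. Statements on running time refer to rational $A$; rounding errors are treated at the end of section 3.

## 2 Weights

**Definition** *Weights* are diagonal matrices $P=\operatorname{diag}(p)$, $Q=\operatorname{diag}(q)$ with positive diagonals and trace 1. Let $\sigma_1\le\dots\le\sigma_n$ be the singular values of $M=P^{1/2}AQ^{1/2}$, in *increasing* order. We put
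$$\Delta_k(P,Q)=(\sigma_1^2+\dots+\sigma_k^2)^{1/2},\qquad \delta_k(A)=\sup_{P,Q}\Delta_k(P,Q).$$

If $M=\hat U\Sigma\hat V^T$ is a singular value decomposition, then $U=P^{-1/2}\hat U$ and $V=Q^{-1/2}\hat V$ satisfy
$$A=U\Sigma V^T,\qquad U^TPU=V^TQV=I. \tag{1}$$

**Proposition 1** *We have $\delta_k(A)\le d_k(A)$. Moreover, for each subspace $X\ne\{0\}$ of $R^n$,*
$$\min\{\|A-A'\|_{1,\infty};\ A'X=\{0\}\}=\max\{\|Ax\|_\infty;\ x\in X,\ \|x\|_1=1\}.$$

*Proof.* For each $E$ we have $\|P^{1/2}EQ^{1/2}\|_F\le\|E\|_{1,\infty}$, so the first claim follows from the Eckart–Young theorem. In the second claim, "$\ge$" is clear. For "$\le$", restrict each row of $A$ to $X$ and extend it to $(R^n,\|\cdot\|_1)$ with the same norm, by the Hahn–Banach theorem. Take the extensions as the rows of $A-A'$. □

We denote the common value by $\mu(X)$. Given $X$, an optimal $A'$ is found by linear programming. So we need a large subspace with small $\mu(X)$.

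To this end we choose weights for which the relevant singular vectors are evenly spread, in the spirit of Lewis's change of density [12].

**Proposition 2** *Let $A$ be nonsingular and $L\ge1$. Let $\varphi$ be a symmetric differentiable function on $R^n$ whose gradient has entries in $[0,L]$ and is $L$-Lipschitz in $\|\cdot\|_\infty$. Put*
$$\xi_i=\log\sigma_i^2,\qquad g=\nabla\varphi(\xi),\qquad \Phi(P,Q)=\varphi(\xi)+\tfrac1n\log\det(PQ).$$
*If one of the inequalities*
$$\sum_i g_iU_{ai}^2\le1+\sum_ig_i,\qquad \sum_i g_iV_{ai}^2\le1+\sum_ig_i\qquad(a=1,\dots,n) \tag{2}$$
*fails, then multiplying the corresponding $p_a$ or $q_a$ by $\exp(1/(Cn^2L))$ and renormalizing increases $\Phi$ by at least $1/(2Cn^3L)$.*

*Proof.* By transposition it suffices to treat $p_a$. Multiply it by $\exp\alpha$ and renormalize. With $G=\operatorname{diag}(g)$, the gradient of $\varphi(\xi)$ as a function of $MM^T$ is $\hat UG\Sigma^{-2}\hat U^T$ [11]. Hence
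$$\frac{d\Phi}{d\alpha}=(\hat UG\hat U^T)_{aa}-p_a(1+\operatorname{tr}G)+\frac1n,$$
which exceeds $1/n$ at $\alpha=0$. It remains to show that this derivative changes by at most $CnL\alpha$ for $0\le\alpha\le1$.

The new matrix is $M'=DM$ with $D$ diagonal and $\|D^{\pm1}-I\|_2\le\alpha$. Mark its data by primes; then $\|\xi'-\xi\|_\infty\le2\alpha$. Fix $i,j$ and put
$$u=(\hat U'^T\hat U)_{ij},\qquad v=(\hat V'^T\hat V)_{ij},\qquad \rho=\sigma_i'/\sigma_j.$$
From $(\hat U'^TD\hat U)_{ij}=\rho v$ and $(\hat U'^TD^{-1}\hat U)_{ij}=v/\rho$ we get $|u-\rho v|\le\alpha$ and $|u-v/\rho|\le\alpha$. Therefore
$$|v|\,|\xi_i'-\xi_j|\le|v|\,|\rho-1/\rho|\le2\alpha,\qquad |u|\le|v|+\alpha.$$
Symmetry of $\varphi$ gives $|g_i-g_j|\le L|\xi_i-\xi_j|$, hence
$$|g_i'-g_j|\le L\min\{1,\ 4\alpha+|\xi_i'-\xi_j|\}.$$
Thus $|(g_i'-g_j)u|\le7L\alpha$. But $(g_i'-g_j)u$ is the $(i,j)$ entry of $\hat U'^T(\hat U'G'\hat U'^T-\hat UG\hat U^T)\hat U$. So the first term of the derivative changes by at most $7nL\alpha$. The second clearly changes by at most $CnL\alpha$. □

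A sum over the $k$ smallest singular values is not differentiable where $\sigma_k=\sigma_{k+1}$, so we smooth it. Let $h(y)=\exp y$ for $y\le\log 2n$, continued by its tangent line for larger $y$. For $f(y)=y+h(y)$ or $f(y)=h(y)$, define
$$\psi_f(\xi)=\min\Big\{\sum_i\big(w_if(\xi_i)+\tfrac12w_i^2\big);\ 0\le w_i\le1,\ \sum_iw_i=k\Big\}.$$
The minimizer $w$ is the Euclidean projection of $(-f(\xi_i))_i$ onto the feasible set, and $\partial_i\psi_f=w_if'(\xi_i)$. Hence Proposition 2 applies to $\psi_f$ with $L=Cn^3$.

For some $\theta$, each $w_i$ is the point of $[0,1]$ nearest to $\theta-f(\xi_i)$. Thus $w_1\ge\dots\ge w_n$, and
$$w_i<1,\ w_l>0\quad\Longrightarrow\quad f(\xi_l)\le f(\xi_i)+1. \tag{3}$$
Suppose that $\Delta_k^2\le n$. If $w_l>0$ and $l>k$, then $w_k<1$, so $h(\xi_l)\le n+1\le2n$ by (3). Consequently $h(\xi_l)=h'(\xi_l)=\sigma_l^2$ whenever $w_l>0$, and the conclusion of (3) implies $\sigma_l^2\le\sigma_i^2+1$. Since $\sum_{l>k}w_l=\sum_{i\le k}(1-w_i)$, it follows that
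$$\sum_iw_i\sigma_i^2\le\Delta_k^2+\min\{k,n-k\}. \tag{4}$$

**Proposition 3** *For nonsingular $A$, one can find in polynomial time either weights with $\Delta_k^2>k$, or weights and numbers $1\ge w_1\ge\dots\ge w_n\ge0$ with sum $k$ such that*

*(i) $\sigma_l\le2\sigma_i$ whenever $w_i<1$ and $w_l>0$,*

*(ii) $\sum_iw_i(1+\sigma_i^2)U_{ai}^2\le4k$ and $\sum_iw_i(1+\sigma_i^2)V_{ai}^2\le4k$ for each $a$.*

*Proof.* Take $\varphi=\psi_f$ with $f(y)=y+h(y)$. Starting from $P=Q=I/n$, repeat the step of Proposition 2 until $\Delta_k^2>k$ or (2) holds. As long as $\Delta_k^2\le k$,
$$\Phi\le\sum_{i\le k}\big(\log\sigma_i^2+\sigma_i^2+\tfrac12\big)\le2k,$$
so the process stops. For rational $A$, the initial value of $|\Phi|$ is polynomially bounded, and hence so is the number of steps.

If the process stops with $\Delta_k^2\le k$, then $g_i=w_i(1+\sigma_i^2)$, and $\sum_ig_i\le3k$ by (4). So (2) gives (ii), and (3) gives (i). □

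## 3 The result

If all $w_i$ were 0 or 1, the first $k$ columns of $QV$ would span a suitable subspace. In general the $w_i$ must be rounded. We combine the grouping of eigenvectors used by Varadarajan et al. [18] with a truncation as in Alon and Naor [2]. An additional correction keeps the truncation error away from the smallest singular values, where it would be amplified.

**Proposition 4** *From the second outcome of Proposition 3, one can construct in polynomial time a $k$-dimensional subspace $X$ and an $n\times k$ matrix $Z$, with rows of Euclidean length at most $C\sqrt k$, such that*
$$\|Ax\|_\infty\le C\sqrt k\,\|Z^Tx\|_2,\qquad \|Q^{-1/2}x\|_2\le C\|Z^Tx\|_2\qquad(x\in X). \tag{5}$$

*Proof.* Let $j$ be the number of indices $i\le k$ with $w_i\ge\frac14$, and let $\Pi$ be the projection onto the first $j$ coordinates. By (ii), the rows of $U\Pi$, $U\Sigma\Pi$ and $V\Pi$ have length at most $4\sqrt k$. If $j=k$, let $Z$ consist of the first $k$ columns of $V$ and let $X$ be the range of $QZ$. Then (5) follows from (1).

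So let $\ell=k-j\ge1$, and put
$$\sigma=\sigma_{j+1},\qquad s=\sqrt{1+\sigma^2},\qquad \varepsilon=\tfrac1{40}.$$

1) *Grouping.* The numbers $w_i$, $i>j$, are less than $\frac14$ and their sum is at least $\ell$. So we can greedily form $2\ell$ disjoint groups of indices $i>j$ with $w_i>0$, each having $w$-sum in $[\frac14,\frac12]$. Let $H$ be the $n\times2\ell$ matrix with one column for each group, whose entries are $\pm\sqrt{w_i}$ on the group and 0 elsewhere. The signs are uniform and 4-wise independent.

Let $\Lambda$ be diagonal, with $\Lambda_{ii}=0$ for $i\le j$ and $\Lambda_{ii}=\sigma/\sigma_i$ for $i>j$. Then $\|H\|_2\le1$ and $\|\Lambda\|_2\le1$. By (i), $H^T\Lambda H$ is diagonal with diagonal entries at least $\frac18$.

2) *Truncation.* Let $y_a$ be the $a$th row of $UH$ and $\nu_a=\mathbb E\|y_a\|_2^2$. From (ii), from (1), and by expanding the fourth power, we obtain
$$\nu_a\le4k/s^2,\qquad \sum_ap_a\nu_a\le\ell,\qquad \mathbb E\|y_a\|_2^4\le3\nu_a^2.$$
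Put $T=24k/(\varepsilon^2s)$. Define $F$ by requiring that the $a$th row of $UF$ be $y_a$ if $\|y_a\|_2^2>T$, and zero otherwise. Then
$$\mathbb E\|F\|_F^2=\mathbb E\|P^{1/2}UF\|_F^2\le\sum_ap_a\frac{3\nu_a^2}T\le\frac{\varepsilon^2\ell}{2s}.$$
Define $F'$ in the same way from $V$ and $Q$.

Searching a 4-wise independent sample space of polynomial size, we find signs with $\|F\|_F^2+\|F'\|_F^2\le\varepsilon^2\ell/s$. Let the columns of the $2\ell\times\ell$ matrix $W$ be orthonormal eigenvectors for the $\ell$ smallest eigenvalues of $F^TF+F'^TF'$. Then
$$\|FW\|_2\le\varepsilon/\sqrt s,\qquad \|F'W\|_2\le\varepsilon/\sqrt s.$$

3) *Correction.* Put
$$S=(H-F+\Pi F)W,\qquad S'=(H-F'+\Pi F')W.$$
Then $\Pi S=\Pi S'=0$. The rows of $US=(UH-UF)W+(U\Pi)(FW)$ have length at most
$$\sqrt T+4\varepsilon\sqrt{k/s}\le C\sqrt{k/s},$$
and the same holds for $VS'$. Both $S$ and $S'$ are within $\varepsilon$ of $HW$ in the spectral norm. So for $c\in R^\ell$,
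$$c^TS'^T\Lambda Sc\ge\big(\tfrac18-2\varepsilon-\varepsilon^2\big)\|c\|_2^2\ge\tfrac1{16}\|c\|_2^2. \tag{6}$$

4) *The subspace.* Let $Z$ consist of the first $j$ columns of $V$ followed by $\sqrt s\,VS'$. Its rows have length at most $C\sqrt k$. Let
$$X=\{QV(b+\Lambda Sc);\ b=\Pi b,\ c\in R^\ell\}.$$
For such a vector $x$, (1) gives $Z^Tx=(b_1,\dots,b_j,\sqrt s\,S'^T\Lambda Sc)$. By (6),
$$\|b\|_2+\sqrt s\,\|c\|_2\le C\|Z^Tx\|_2,$$
and in particular $\dim X=k$. Since $Ax=U\Sigma b+\sigma USc$ and $\sigma\le s$,
$$\|Ax\|_\infty\le4\sqrt k\,\|b\|_2+C\sqrt{ks}\,\|c\|_2.$$
Finally, $\|Q^{-1/2}x\|_2=\|b+\Lambda Sc\|_2\le\|b\|_2+2\|c\|_2$. This proves (5). □

Define
$$\omega(k,0)=\sqrt k,\qquad \omega(k,m)=\sqrt{\frac km\log\frac{2k}m}\quad(1\le m<k).$$
The next estimate is of the Garnaev–Gluskin type [5]. The second inequality in (5) makes it independent of $n$.

**Proposition 5** *Let $X$, $Z$ be as in Proposition 4, let $1\le m<k$, and let $\Gamma$ be an $m\times k$ matrix with independent standard normal entries. With probability at least $\frac1{16}$, each $x\in X$ with $\Gamma Z^Tx=0$ satisfies*
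$$\|Z^Tx\|_2\le C\omega(k,m)\|x\|_1. \tag{7}$$

*Proof.* For $\rho>0$ let
$$K=\{Z^Tx;\ x\in X,\ \|Z^Tx\|_2=1,\ \|x\|_1\le1/\rho\}.$$
We must show that the kernel of $\Gamma$ misses $K$ for some $\rho\le C\omega(k,m)$. This is trivial if $K$ is empty.

Let $\gamma\in R^k$ be standard normal and $\tau>0$. The entries of $Z\gamma$ are centered normal with variance at most $Ck$. Let $\zeta$ be obtained from $Z\gamma$ by setting to zero the entries of modulus at most $\tau$. Then $\mathbb E\zeta_a^2\le Ck\exp(-\tau^2/(Ck))$ and
$$\gamma^TZ^Tx\le\tau\|x\|_1+\|Q^{1/2}\zeta\|_2\|Q^{-1/2}x\|_2.$$
By (5),
$$\mathbb E\max_{y\in K}\gamma^Ty\le\tau/\rho+C\sqrt k\exp(-\tau^2/(Ck)).$$
Take for $\tau$ a sufficiently large constant multiple of $\sqrt{k\log(2k/m)}$, and take $\rho=8\tau/\sqrt m$. Then the right-hand side is at most $\sqrt m/4$.

Gordon's inequality [7] gives, for each nonempty compact subset $K$ of the unit sphere,
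$$\mathbb E\min_{y\in K}\|\Gamma y\|_2\ge\frac m{\sqrt{m+1}}-\mathbb E\max_{y\in K}\gamma^Ty.$$
So the minimum has mean at least $0.45\sqrt m$. Its second moment is at most $m$. By the Paley–Zygmund inequality, it exceeds $0.2\sqrt m$ with probability at least $\frac1{16}$. □

**Theorem 1** *For each real $n\times n$ matrix $A$ and integers $0\le m<k\le n$,*
$$\delta_k(A)\le d_k(A),\qquad d_{k-m}(A)\le C\omega(k,m)\,\delta_k(A).$$
*For rational $A$, one can compute weights $P,Q$ and a rational matrix $A'$ of nullity at least $k-m$ such that*
$$\|A-A'\|_{1,\infty}\le C\omega(k,m)\,\Delta_k(P,Q).$$
*For $m=0$ the algorithm is deterministic and polynomial. For $m\ge1$ it is randomized, always correct, and has polynomial expected running time.*

*Proof.* The first inequality is in Proposition 1. Let $t_0=\Delta_k(I/n,I/n)$. If $t_0=0$, take $A'=A$. Otherwise add to $A$ a multiple of $I$, of norm at most $t_0/8$, so as to make it nonsingular. This changes each $\Delta_k(P,Q)$ and each $\mu(X)$ by at most $t_0/8$.

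Start with $t\in[t_0/2,t_0]$ and store the weights $I/n,I/n$. Apply Proposition 3 to $(\sqrt k/t)A$. In its first outcome we get weights with $\Delta_k>t$ for $A$; we store them, double $t$, and repeat. The stored weights always satisfy $\Delta_k\ge t/2$. Since $\Delta_k\le\|A\|_{1,\infty}$, the second outcome eventually occurs, and for rational $A$ it does so after polynomially many rounds.

Proposition 4 now gives $\|Ax\|_\infty\le Ct\|Z^Tx\|_2$ on $X$. If $m=0$, then (7) holds on all of $X$, by the bound on the rows of $Z$. If $m\ge1$, Proposition 5 gives it on a subspace of dimension at least $k-m$. In either case we obtain a subspace $X'$ with $\mu(X')\le C\omega(k,m)t$. This inequality can be checked by linear programming, so $\Gamma$ can be redrawn until it holds.

For the original matrix, the same bound holds with a larger $C$, and the stored weights have $\Delta_k\ge t/4$. Proposition 1 supplies $A'$.

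It remains to consider rounding errors. Let $N$ stand for polynomials in the input length. There are polynomially many steps, each decreasing a weight by at most a constant factor. Hence all weights and all $\sigma_i$ lie in $[2^{-N},2^N]$, and the constructed basis of $X$ has condition number at most $2^N$. Singular value decompositions can be computed in polynomial time with backward error $2^{-N}$, for any prescribed $N$. Each test above can be given a small slack, which affects only the constants. The bound $0.2\sqrt m$ in Proposition 5 likewise leaves room for rounding $\Gamma$ and $Z$. Finally, $\mu$ is Lipschitz in the subspace, with constant at most $2^N$. Polynomially many digits therefore suffice to produce a rational $X'$ with the stated bound. The last linear program is solved exactly, so the bound on the nullity of $A'$ is exact. □

## 4 Corollaries

**Corollary 1** *Given a square rational matrix $A$ and $k$, one can compute in deterministic polynomial time a matrix $A'$ of nullity at least $k$ with*
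$$\|A-A'\|_{1,\infty}\le C\sqrt k\;d_k(A).$$

**Corollary 2** *Given a square rational matrix $A$, $k$, and a rational $\eta\in(0,1)$, one can compute in expected polynomial time a matrix $A'$ of nullity at least $(1-\eta)k$ with*
$$\|A-A'\|_{1,\infty}\le C\sqrt{\eta^{-1}\log(2/\eta)}\;d_k(A).$$

*Proof.* Use Theorem 1 with $m=0$ and with $m=\lfloor\eta k\rfloor$, respectively. In the latter case, either $m=0$ and $k<1/\eta$, or $k/m\le2/\eta$. □

To extend Kahan's formula, we use the approximation numbers
$$a_k(B)=\min\{\|B-B'\|_{\infty,1};\ \operatorname{rank}B'<k\}.$$
The formula says that $d_1(A)=1/a_1(A^{-1})$. Up to constants and a doubling of the index, the general rule is that $d_k(A)$ is of order $\sqrt k/a_k(A^{-1})$.

**Corollary 3** *For nonsingular $A$ and $2k\le n$,*
$$d_k(A)\le\frac{C\sqrt k}{a_{2k}(A^{-1})},\qquad d_{2k}(A)\ge\frac{\sqrt k}{K_G\,a_k(A^{-1})},$$
*where $K_G$ is Grothendieck's constant.*

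*Proof.* Grothendieck's theorem, in its factorization form [13], says that
$$\|B\|_{\infty,1}\le\inf_{P,Q}\|Q^{-1/2}BP^{-1/2}\|_2\le K_G\|B\|_{\infty,1}.$$
Apply it to $B=A^{-1}-B'$ and minimize over $\operatorname{rank}B'<i$. The $i$th largest singular value of $M^{-1}=Q^{-1/2}A^{-1}P^{-1/2}$ is $1/\sigma_i$, so
$$a_i(A^{-1})\le\inf_{P,Q}1/\sigma_i\le K_G\,a_i(A^{-1}).$$
Now use $\sqrt k\,\sigma_k\le\Delta_{2k}\le\sqrt{2k}\,\sigma_{2k}$ together with the inequalities $d_k\le C\delta_{2k}$ and $\delta_{2k}\le d_{2k}$ of Theorem 1. □

**Note** For $k=1$, Theorem 1 is Grothendieck's inequality with an unspecified constant. By Proposition 1, $1/d_k(A)$ is the $k$th Bernstein number of $A^{-1}:\ell_\infty\to\ell_1$. Ullrich's comparison of all $s$-numbers [17], valid in arbitrary Banach spaces, therefore places $d_k(A)a_k(A^{-1})$ between $1$ and $Ck$.

## 5 Sharpness

The power of $k/m$ in Theorem 1 cannot be lowered. The proof uses the counting method of Alon, Frankl and Rödl [1]. A related separation between product and general distributions is due to Sherstov [16].

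**Theorem 2** *Let $n\ge2$, $\sqrt{n\log n}\le m\le n/5000$ and $k=n-2m$. Then there is an $n\times n$ zero-one matrix $A$ with*
$$d_{k-m}(A)\ge\tfrac12,\qquad \delta_k(A)\le12\sqrt{m/n}.$$

*Proof.* Let the entries be independent, each equal to 1 with probability $24m/n$. By Chebyshev's inequality, $A$ has at least $12mn$ ones with probability above $\frac34$.

1) If $d_{k-m}(A)<\frac12$, then $A$ is determined by the signs of the nonzero numbers $(YY'^T)_{ab}-\frac12$, for some $n\times3m$ matrices $Y,Y'$. By Warren's theorem [19], $N$ quadratic polynomials in $v\le N$ variables have at most $(8eN/v)^v$ sign patterns without zeros. So there are at most $(4n/m)^{6mn}$ such matrices $A$. Those with at least $12mn$ ones have total probability at most
$$(4n/m)^{6mn}(24m/n)^{12mn}=(2304\,m/n)^{6mn}<\tfrac14.$$

2) By Chernoff's bound, a given $m\times m$ submatrix has more than $144m^3/n$ ones, which is six times the mean, with probability at most $2^{-144m^3/n}$. There are at most $n^{2m}$ such submatrices, and $m^2\ge n\log n$. So with probability above $\frac34$ this happens for none of them.

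Fix $A$ with $d_{k-m}(A)\ge\frac12$ and with the property in 2). Given weights, set to zero the $m$ rows and the $m$ columns of largest weight. This subtracts a matrix of rank at most $2m$, hence
$$\Delta_k^2\le\sum p_aq_bA_{ab},$$
where the sum is over the remaining rows and columns. Their weights are at most $1/m$. A vector with entries in $[0,1/m]$ and sum at most 1 is a convex combination of vectors with at most $m$ nonzero entries, all equal to $1/m$. By 2), the sum is at most $144m/n$. □

**Note** Theorem 2 limits the bound $\delta_k$, not all algorithms. For $m=0$ it does not settle the exponent. Since $d_k\ge d_{k-m}$, the supremum of $d_k/\delta_k$ over matrices of all sizes is at least of order $(k/\log k)^{1/4}$, and by Theorem 1 it is at most $C\sqrt k$.

## 6 Appendix 1: A constant factor for exact nullity is NP-hard

The width of a finite set in Euclidean space is the least distance between two parallel hyperplanes enclosing it. Brieden [3] (see also [18]) proved that, unless P=NP, the width of a rational point set in variable dimension cannot be approximated within any constant factor in polynomial time.

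**Proposition 6** *If $d_k(A)$ can be approximated within some constant factor in polynomial time, with $k$ and a positive semidefinite rational matrix $A$ as input, then P=NP.*

*Proof.* Take a set affinely spanning $R^{r+1}$, and let the $n$ rows of $F$ be the differences of its points. Its width is
$$\beta=\min\{\|Fy\|_\infty;\ \|y\|_2=1\}.$$
It suffices to show that $A=FF^T$ satisfies $d_{n-r}(A)=\beta^2$.

For a minimizer $y$, the matrix $F(I-yy^T)F^T$ has rank $r$ and lies at distance $\beta^2$ from $A$.

Conversely, let $\operatorname{rank}A'\le r$. The range of $F$ has larger dimension than that of $A'$. By the Krein–Krasnoselskii–Milman theorem [10, Lemma IV.2.3], it contains a vector $z\ne0$ whose $\|\cdot\|_\infty$-distance from the range of $A'$ equals $\|z\|_\infty$. Scale it so that $z=\beta Fy$ with $\|y\|_2=1$.

The body $\{F^Tx;\ \|x\|_1\le1\}$ has support function $\|F\cdot\|_\infty$, so it contains the ball of radius $\beta$. Thus $z=Ax$ for some $x$ with $\|x\|_1\le1$, and
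$$\beta^2\le\|z\|_\infty\le\|Ax-A'x\|_\infty\le\|A-A'\|_{1,\infty}.\qquad\square$$

## 7 Appendix 2: Small rank

When $k$ is close to $n$, another choice of $\varphi$ gives a better factor.

**Theorem 3** *For each real $n\times n$ matrix $A$, $1\le r<n$ and $k=n-r$,*
$$d_k(A)\le C\sqrt{r\min\{r,\log n\}}\;\delta_k(A).$$
*For rational $A$, a matrix of rank at most $r$ whose distance from $A$ obeys this bound can be computed in expected polynomial time.*

*Proof.* We use the perturbation and doubling from Theorem 1, with the scaling $\sqrt r/t$. It then suffices to find, for nonsingular $A$, either weights with $\Delta_k^2>r$ or a matrix of rank at most $r$ within distance $Cr\sqrt{\min\{r,\log n\}}$. So suppose that all weights examined below have $\Delta_k^2\le r$.

1) Take $\varphi(\xi)=\sum_i\log(1+\exp\xi_i)+\psi_h(\xi)$. Then
$$g_i=\frac{\sigma_i^2}{1+\sigma_i^2}+w_i\sigma_i^2.$$
Each of the two terms sums to at most $2r$ over $i$, the second by (4).

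Besides the steps of Proposition 2, examine for all $a,b$ the weights
$$p'=\frac{p+e_a/r}{1+1/r},\qquad q'=\frac{q+e_b/r}{1+1/r},$$
where $e_a,e_b$ are unit coordinate vectors. Move to them if $\Phi$ increases by at least 1. Since $\Phi\le n\log(1+\|A\|_{1,\infty}^2)+n$, the process stops, and for rational $A$ it does so in polynomial time. At the end,
$$\sum_ig_iU_{ai}^2\le5r,\qquad \sum_ig_iV_{ai}^2\le5r\qquad(a=1,\dots,n). \tag{8}$$

2) We claim that $R=U\Sigma(I+\Sigma^2)^{-1}V^T$ satisfies $\|R\|_{1,\infty}\le Cr$. Fix $a,b$, and mark the data of $p',q'$ by primes. The numbers $\tau_i=(1+1/r)\sigma_i'$ are the singular values for the unnormalized weights $p+e_a/r$, $q+e_b/r$. Hence
$$\sigma_i^2\le\tau_i^2\le(1+3/r)\sigma_i'^2.$$
Using $w'$ as a trial point gives $\psi_h(\xi)\le\psi_h(\xi')+6$. Concavity of the logarithm gives $\sum_i\log(1+\tau_i^2)\le\sum_i\log(1+\sigma_i'^2)+6$. The term $\frac1n\log\det(PQ)$ decreases by at most 2. Since the move was rejected,
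$$\prod_i(1+\tau_i^2)\le\exp(15)\prod_i(1+\sigma_i^2).$$

By the Cauchy–Binet formula,
$$\pi(p,q)=\det(I+AQA^TP)=\prod_i(1+\sigma_i^2)$$
is a polynomial with nonnegative coefficients, affine in each variable. Differentiation gives
$$\frac{\partial^2\log\pi}{\partial p_a\partial q_b}=\big((I+AQA^TP)^{-1}A\big)_{ab}^2=R_{ab}^2.$$
Therefore
$$\pi(p+e_a/r,\,q+e_b/r)\ge\frac1{r^2}\,\frac{\partial^2\pi}{\partial p_a\partial q_b}\ge\frac{R_{ab}^2}{r^2}\,\pi(p,q),$$
and the claim follows.

3) The indices $i$ with $w_i\ge\frac14$ or $\sigma_i\le1$ form an initial segment $1,\dots,j$. Let $\Pi$ project onto these coordinates, and put $E_0=U\Sigma\Pi V^T$. Then $E_0-R=U\operatorname{diag}(c)V^T$, where
$$c_i=\frac{\sigma_i^3}{1+\sigma_i^2}\quad(i\le j),\qquad c_i=-\frac{\sigma_i}{1+\sigma_i^2}\quad(i>j).$$
In all cases $|c_i|\le2g_i$. By (8) and the Cauchy–Schwarz inequality, $\|E_0\|_{1,\infty}\le Cr$. If $j\ge k$, then $A-E_0$ is the required matrix.

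4) Otherwise let $\ell=k-j$ and $\sigma=\sigma_{j+1}$, so that $1<\sigma\le\sqrt r$. By (3), $\sigma_i\le2\sigma$ whenever $w_i>0$. Form $H$ as in Proposition 4, now with independent signs, and put
$$E_1=UH(H^T\Sigma^{-1}H)^{-1}(VH)^T.$$
The matrix $A-E_0-E_1$ annihilates the columns of $QV\Pi$ and of $QV\Sigma^{-1}H$, so its nullity is at least $j+2\ell\ge k$. The matrix $H^T\Sigma^{-1}H$ is diagonal, with diagonal entries at least $1/(8\sigma)$.

By (8), the squared length of a row of $UH$ or $VH$ is always at most $10r$, and its mean is at most $5r/\sigma^2$. By the inequalities of Khintchine and Minkowski, its $L_u$-norm is at most $Cur/\sigma^2$ for $u\ge1$. Take $u$ of order $\log n$ and apply Markov's inequality. With probability at least $\frac12$, all $2n$ squared lengths are then at most $Cr(\log n)/\sigma^2$. In that case
$$\|E_1\|_{1,\infty}\le Cr\min\{\sigma,(\log n)/\sigma\}\le Cr\sqrt{\min\{r,\log n\}}.$$
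The signs are redrawn until this holds. Rounding errors are handled as in Theorem 1, by applying Proposition 1 to a rational approximation of the annihilated subspace. □
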